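\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.4in,right=1.4in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cset}{\mathcal{C}}

\title{Why Do Irreducible Formulas Control the\\ Resolution Complexity of Hitting Formulas?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unsatisfiable hitting formula is a partition of the Boolean cube into
subcubes. Peitl and Szeider proved that if the irreducible ones have resolution
refutations of polynomial length, then all of them do. More generally, they
showed that in any class of unsatisfiable formulas closed under factorisation, a
non-decreasing length bound $\mu(m)$ for the strongly irreducible members with
$m$ clauses yields the bound $(m-1)\mu(m)+1$ for all members.

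We give a short, self-contained proof of both statements, with the same bound.
It repeats one operation: merge a smallest group of two or more subcubes that
can be merged. Such a group is irreducible because it is smallest. The model
counting, saturation and clashing-literal arguments that the original proof
uses for hitting formulas are all replaced by a single equality of sets.
\end{abstract}

\section{Introduction}

A CNF formula is \emph{hitting} if no assignment falsifies two of its clauses.
Iwama~\cite{Iwama} observed that the models of such a formula can be counted by
adding up the assignments that the clauses exclude. This decides satisfiability
quickly, but it does not supply a short resolution refutation, and Peitl and
Szeider~\cite{PS} asked whether one always exists. Filmus, Hirsch, Riazanov,
Smal, and Vinyals~\cite{FHRSV} have since found refutations of quasi-polynomial
length, leaving open whether polynomial length is possible.

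The main theorem of Peitl and Szeider reduces this question to the
\emph{irreducible} formulas of Kullmann and Zhao~\cite{KZ}, in which no proper
subset of two or more clauses is equivalent to a clause. It has a general form,
for classes of unsatisfiable formulas closed under factorisation, and a form for
hitting formulas~\cite[Theorem~3 and Corollary~5]{PS}.\footnote{Statement
numbers refer to the arXiv version of June 2022.} Their proof, the only earlier
one we know of, has three stages.
\begin{enumerate}
\item A formula is split into two smaller ones along a \emph{pseudo-factor}.
  Both are refuted by induction, and the refutations are joined after
  re-inserting literals into one of them. This gives the general form.
\item Iwama's counting formula shows that unsatisfiable hitting formulas are
  saturated minimally unsatisfiable. A separate theorem shows that
  pseudo-factors of such formulas are ordinary factors.
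\item An argument about clashing literals, due to Kullmann and
  Zhao~\cite[Lemma~33]{KZ}, shows that the two smaller formulas are again
  hitting.
\end{enumerate}

So how much of this is needed? View each clause as the subcube of assignments
that falsify it, so that an unsatisfiable hitting formula with $m$ clauses is a
partition of the cube into $m$ parts. Our argument for hitting formulas is then
the following.
\begin{quote}
Take a smallest family of two or more parts whose union is a subcube $Q$. By
minimality it is an irreducible partition of $Q$, and a refutation of it, read
inside $Q$, is a derivation of $Q$. Replace the family by $Q$ and repeat. After
at most $m-1$ rounds we have derived the whole cube, which is the empty clause.
\end{quote}
With covers in place of partitions, the same loop proves the general form with
exactly the original bound (Theorem~\ref{thm:main}). It takes the place of the
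induction in stage~1, which was already short. The larger saving is that stages~2
and~3 are no longer needed. A pseudo-factor is given by a subcube lying between
two sets, and in a partition those two sets are equal
(Corollary~\ref{cor:hitting}). Counting the rounds more carefully also shows that,
for hitting formulas, a polynomial bound carries over with no increase in degree
(Corollary~\ref{cor:degree}).

The ingredients have earlier sources. Collapsing a factor to one clause is due
to Kullmann and Zhao~\cite{KZ}, who point to the same notion in the work of
Korec~\cite{Korec} and of Berger, Felzenbaum, and Fraenkel~\cite{BFF} on covering
systems. Pseudo-factors, and the idea of paying for a collapse with a
refutation, are due to Peitl and Szeider~\cite{PS}. Filmus et al.~\cite{FHKIRSV}
study irreducibility in the language of subcubes, and they merge parts repeatedly
to find irreducible partitions. The geometric reading of resolution is also well
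known; see, for instance, Abo Khamis, Ngo, R\'e, and Rudra~\cite{ANRR}. What we
add is the description of pseudo-factors by two inclusions, and its use together
with the choice of a smallest one.

\section{Preliminaries}

\subsection{Formulas and Subcubes}

A \emph{clause} is a finite set of literals with no complementary pair, and a
\emph{formula} is a finite set of clauses. Let $V$ be a finite set containing the
variables under consideration, and let $\Omega=\{0,1\}^V$. A \emph{subcube} is a
subset of $\Omega$ obtained by fixing the values of some variables; in
particular, it is non-empty.

We identify each clause with the subcube of assignments that falsify it.
\emph{From now on, unions, intersections and inclusions of clauses refer to these
subcubes.} The empty clause is $\Omega$, and $\bigcup F$ is the set of
assignments that falsify the formula $F$. Thus $F$ entails a clause $Q$ exactly
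when $Q\subseteq\bigcup F$. The unsatisfiable formulas are the covers of $\Omega$
by subcubes, and the unsatisfiable hitting formulas are the partitions.

A subcube $Q$ is itself a Boolean cube on the variables that it leaves free. The
\emph{restriction} of $F$ to $Q$ is the following formula on that cube:
\[
  F|_Q=\{\,D\cap Q \mid D\in F,\ D\cap Q\neq\emptyset\,\}.
\]
This is the usual restriction of $F$ by the partial assignment that sets the
literals of $Q$ to false.

\subsection{Resolution Refutations}

Suppose there is exactly one literal $\ell$ of a clause $A$ whose complement
$\overline{\ell}$ occurs in a clause $B$. The \emph{resolvent} of $A$ and $B$
consists of all their literals other than $\ell$ and $\overline{\ell}$. As a
subcube, it lies in $A\cup B$. A \emph{derivation} from $G$ is a sequence of
clauses, each a member of $G$ (an \emph{axiom}) or the resolvent of two earlier
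ones (a \emph{step}). It is a \emph{refutation} if it ends in the empty clause.
Its \emph{length} counts both axioms and steps, and $h(G)$ is the least length of
a refutation of $G$.

We build refutations by \emph{marking} subcubes. At the start, the members of
$G$ are marked. A \emph{move} marks a subcube that lies in the union of two
marked ones. Every subcube of a marked subcube is marked for free. The next
lemma is the standard fact that weakening does not shorten resolution
refutations.

\begin{lemma}\label{lem:marking}
If $\Omega$ can be marked in $t$ moves starting from $G$, then
$h(G)\leq |G|+t$.
\end{lemma}

\begin{proof}
Starting with the list of members of $G$, we maintain a derivation such that
every marked subcube lies in one of its clauses. When a move marks $Q$, we have
$Q\subseteq A\cup B$ for some clauses $A,B$ of the derivation. If $Q$ lies in one
of them, there is nothing to do. Otherwise $A\cap Q$ and $B\cap Q$ are proper
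subcubes of $Q$ that cover it, so they are opposite halves of $Q$. This means
that, apart from literals of $Q$, the clause $A$ has just one literal $\ell$ and
$B$ has just $\overline{\ell}$. Their resolvent therefore exists and contains the
subcube $Q$, and we append it. Once $\Omega$ is marked, the derivation includes
the empty clause.
\end{proof}

\section{Irreducibility}

We first state the definitions of~\cite{KZ,PS} in terms of subcubes.

\begin{definition}[Kullmann and Zhao~\cite{KZ}; Peitl and Szeider~\cite{PS}]
Let $G$ be an unsatisfiable formula. A subset $F\subseteq G$ is a \emph{factor}
if $\bigcup F$ is a subcube. It is a \emph{pseudo-factor} if some subcube $Q$,
called an \emph{interpolant}, satisfies
\begin{equation}\label{eq:between}
  \Omega\setminus\bigcup(G\setminus F)\ \subseteq\ Q\ \subseteq\ \bigcup F .
\end{equation}
Call $F$ \emph{non-trivial} if $1<|F|<|G|$. The formula $G$ is
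\emph{irreducible} if it has no non-trivial factor, and \emph{strongly
irreducible} if it has no non-trivial pseudo-factor.
\end{definition}

The two inclusions are the conditions $Q\models\neg(G\setminus F)$ and
$F\models Q$ of~\cite{PS}. They say that exchanging $F$ for $Q$ leaves a cover,
and that $F$ covers $Q$. If $Q$ fixes a variable that does not occur in $G$, then
freeing that variable preserves~\eqref{eq:between}. Being a pseudo-factor thus
does not depend on the choice of~$V$.

\begin{example}[{\cite[Example~1]{PS}}]
Writing $*$ for a free variable, let $G=\{00,\,1{*},\,{*}1\}$ and
$F=\{00,\,1{*}\}$. The left side of~\eqref{eq:between} is the subcube ${*}0$,
while the right side has three points. So $F$ is a pseudo-factor but not a
factor. The two sides differ in the point $11$, which $G$ covers twice.
\end{example}

\begin{definition}[Peitl and Szeider~\cite{PS}]
A class $\cset$ of unsatisfiable formulas is \emph{closed under factorisation}
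if the following holds. Whenever $G\in\cset$ is not strongly irreducible and $F$
is a pseudo-factor of $G$ with interpolant $Q$, the class contains $F|_Q$ and
$(G\setminus F)\cup\{Q\}$.
\end{definition}

\subsection{Smallest Pseudo-Factors and Asymptotic Hardness}

\begin{theorem}[{Peitl and Szeider~\cite[Theorem~3]{PS}}]\label{thm:main}
Let $\cset$ be a class of unsatisfiable formulas that is closed under
factorisation. Suppose that $\mu:\mathbb{N}\to\mathbb{N}$ is non-decreasing and
that $h(F)\leq\mu(|F|)$ for all strongly irreducible $F\in\cset$. Then every
$G\in\cset$ with $m$ clauses satisfies
\[
  h(G)\leq(m-1)\mu(m)+1 .
\]
\end{theorem}

\begin{proof}
We work in rounds and keep a cover $H\in\cset$ of at most $m$ marked subcubes,
initially $H=G$. If $|H|=1$, then $\Omega$ is marked and we stop. Otherwise let
$F$ be a pseudo-factor of $H$ of least size subject to $|F|\geq2$, and let $Q$ be
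an interpolant. There is such an $F$, since $H$ itself has the
interpolant~$\Omega$.

\emph{The cover $F|_Q$ of $Q$ is strongly irreducible.} Suppose it has a
non-trivial pseudo-factor $T$, with interpolant $R\subseteq Q$. Put
$E=\{\,D\in F\mid D\cap Q\in T\,\}$. Then $2\leq|E|<|F|$ and
$R\subseteq\bigcup E$. A point missed by $H\setminus E$ is missed by
$H\setminus F$, so it lies in $Q$. It is also missed by $(F|_Q)\setminus T$, so
it lies in $R$. Hence $E$ is a pseudo-factor of $H$, against the choice of $F$.

\emph{We can mark $Q$ in at most $\mu(m)-1$ moves.} We have $F|_Q\in\cset$, by
closure if $F\neq H$, and because $Q=\Omega$ if $F=H$. So $F|_Q$ has a
refutation of length at most $\mu(m)$, hence with at most $\mu(m)-1$ steps. Read
its clauses as subcubes of $Q$. Its axioms lie in members of $F$ and are already
marked, each step is a move, and its last clause is $Q$.

If $F=H$, we have marked $\Omega$ and we stop. Otherwise we continue with the
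smaller cover $(H\setminus F)\cup\{Q\}$, which is in $\cset$ by closure. There
are at most $m-1$ rounds, so Lemma~\ref{lem:marking} gives
\[
  h(G)\leq m+(m-1)(\mu(m)-1)=(m-1)\mu(m)+1 . \qedhere
\]
\end{proof}

\subsection{Hitting Formulas}

\begin{corollary}[{Peitl and Szeider~\cite[Corollary~5]{PS}}]\label{cor:hitting}
Let $\mu:\mathbb{N}\to\mathbb{N}$ be non-decreasing, and suppose that
$h(F)\leq\mu(|F|)$ for all irreducible unsatisfiable hitting formulas $F$. Then
$h(G)\leq(m-1)\mu(m)+1$ for every unsatisfiable hitting formula $G$ with $m$
clauses. In particular, a polynomial bound for the irreducible ones implies a
polynomial bound for all.
\end{corollary}

\begin{proof}
In a partition $G$, both ends of~\eqref{eq:between} equal $\bigcup F$, so the
condition reads $Q=\bigcup F$. Thus pseudo-factors are the same as factors, and
strong irreducibility is the same as irreducibility. Moreover, $F|_Q$ partitions
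$Q$ and $(G\setminus F)\cup\{Q\}$ partitions $\Omega$. So Theorem~\ref{thm:main}
applies to the class of all unsatisfiable hitting formulas.
\end{proof}

This completes the proof of the main result. So far we have charged each round
as though it merged all $m$ clauses. Charging it for its actual size removes the
factor $m-1$ from polynomial bounds. (The recurrence in~\cite[Lemma~2]{PS} would
also yield this refinement.)

\begin{corollary}\label{cor:degree}
Let $a>0$ and $d\geq1$. If $h(G)\leq 1+a(|G|-1)^d$ holds for all irreducible
unsatisfiable hitting formulas $G$, then it holds for all unsatisfiable hitting
formulas $G$.
\end{corollary}

\begin{proof}
Run the same rounds on a partition $G$ with $m$ parts, and let round $i$ merge
$k_i+1$ parts, so that $\sum_i k_i=m-1$. These parts form an irreducible
partition of their union. Since no part of a partition is redundant, any
refutation of it has all $k_i+1$ of them as axioms. Round $i$ therefore needs at
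most $ak_i^d-k_i$ moves, and Lemma~\ref{lem:marking} gives
\[
  h(G)\leq m+\sum_i\bigl(ak_i^d-k_i\bigr)=1+a\sum_i k_i^d\leq 1+a(m-1)^d .
  \qedhere
\]
\end{proof}

\section{Conclusion}

The reduction to irreducible hitting formulas rests on two facts about subcubes.
A smallest group that can be merged is irreducible, and in a partition the
points missed by the other parts are exactly the points of the group. We did not
need, and have not reproved, the separate theorem of Peitl and Szeider that
pseudo-factors are factors in every saturated minimally unsatisfiable formula.
Our argument also gives no new bound for the irreducible formulas themselves. By
Corollary~\ref{cor:degree}, any bound $O(m^d)$ with $d\geq1$ found for them would
hold for all unsatisfiable hitting formulas.

\end{document}
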